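# Indirect versus Direct NRDF for Stable Partially Observable Gauss-Markov Processes: The Sharp Worst-Case Loss in MSE Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how sensor noise and a rate constraint combine in the indirect nonanticipative rate distortion function (NRDF). Suppose that a Kalman filter tracks a Gauss-Markov state with mean squared error (MSE) at most $s$, and that a causal test channel with direct access to the state achieves MSE at most $d$ at rate $R$. We ask what MSE can be guaranteed at the same rate from the noisy observations. Without causality, $s+d$ is always achievable. With causality, we show that for stable time-invariant models of dimension $p$ the worst case is

$$(\pi+o(1))\,\frac{p\,\Delta}{\log (p\Delta/d)},\qquad \Delta=(\sqrt s+\sqrt d)^2,$$

as $p\to\infty$ with $|\log(s/d)|=o(p)$. Scalar sensors suffice to attain it. Over all stable models and rates, the largest ratio of the indirect distortion to the sum of the two separate errors is $(2\pi+o(1))p/\log p$. The upper bound has a non-asymptotic form that holds for arbitrary sensors. It rests on an inequality of independent interest: for a stable state observed in white noise, the filtering error is at most $\pi(p+\frac12)$ times the smoothing error.

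## I. Introduction

The NRDF originates with Gorbunov and Pinsker [2] and was brought into networked control by Tatikonda *et al.* [3]. Tanaka *et al.* [4] expressed it as a semidefinite program for fully observable Gauss-Markov processes. Tanaka [5] treated noisy observations by placing a Kalman filter (KF) before the encoder. Kostina and Hassibi [6], [7] derived bounds and scalar closed forms. Stavrou and Skoglund [1] characterized the resulting *indirect NRDF* under hard MSE constraints and gave algorithms to compute it.

Two simpler quantities appear in [1] as limiting cases. At infinite rate the distortion is the KF error. With a perfect sensor it is the distortion of the fully observable, or *direct*, NRDF. This suggests a question. *If the sensor is good enough on its own, and the rate is high enough on its own, how good are the two together?*

The classical theory, whose resemblance to the causal one is noted in [1, Remark 3], has a simple answer. There the indirect distortion is the estimation error plus the distortion incurred in compressing the conditional mean [8], [9]. For Gaussian models the conditional mean has a smaller covariance than the source, so it is easier to compress. The two errors therefore at most add. This argument fails under causality, because the NRDF is not monotone in the covariance in the required way. The semidefinite programs evaluate one model at a time and do not reveal how large the failure can be.

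### A. Contributions

We work with time-invariant models in the infinite time horizon and obtain the following results.

**(R1)** For a stable $p$-dimensional state in white noise, the filtering error is at most $\pi(p+\frac12)$ times the smoothing error (Lemma 2).

**(R2)** For stable sources and arbitrary sensors, we bound the indirect distortion explicitly in terms of $p$, $s$ and $d$ (Theorem 1).

**(R3)** We construct stable models with scalar sensors that match this bound asymptotically, including its constant, whenever $|\log(s/d)|=o(p)$ (Theorems 2 and 3).

**(R4)** Over stable fully observable sources, the largest ratio of the nonanticipative to the noncausal distortion at equal rate is $(\pi+o(1))p/\log p$ (Corollary 1).

*Additional results and comparison to prior art.* Additivity already fails for stable models with $p=2$ (Example 2). For unstable models no bound at equal rate exists (Example 1), but a slightly higher rate restores a dimension-free one (Proposition 1).

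Earlier comparisons of indirect and direct coding concern memoryless sources [10] or scalar Gauss-Markov sources [7]. Zamir *et al.* [11] and Derpich and Østergaard [12] bound the additive *rate* cost of causality by half a bit per scalar sample. This does not control distortion at equal rate, and in our extremal models the whole rate tends to zero. Anderson and Chirarattananon [13] bound the gain of smoothing through the peak signal-to-noise ratio, whereas (R1) depends only on the dimension. We know of no earlier bound of the kind in (R2) for vector processes.

Several of our tools are established ones. Test channels made of colored noise and causal filters are used in [11], [12]. Proposition 1 uses the relation between information and filtering error in [14]. Lemma 3 is a one-term instance of relaxing causality with an anticipative multiplier, an idea found in Jurado [15]. Harmonic minorants and inverse Chebyshev filters are classical.

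**Notation.** Logarithms are natural, $u^n=(u_0,\dots,u_n)$, and $K_u$ is the second moment matrix of $u^n$. We write

$$\|u\|_P^2=\limsup_{n\to\infty}\frac1{n+1}\sum_{t=0}^n\mathbb E\|u_t\|^2,\qquad \bar I(u;y)=\limsup_{n\to\infty}\frac{I(u^n;y^n)}{n+1}.$$

We put $\langle f\rangle_E=\frac1{2\pi}\int_E f\,d\omega$ and omit $E$ when it is $[-\pi,\pi]$. Transfer functions use the delay variable $q$, with $q=e^{j\omega}$ on the unit circle. A rational filter is thus causal and stable when it has no pole in $|q|\le1$.

## II. Problem Statement

We consider the time-invariant model of [1],

$$x_{t+1}=Ax_t+w_t,\qquad z_t=Cx_t+n_t, \tag{1}$$

with $x_t\in\mathbb R^p$, $z_t\in\mathbb R^m$, $m\le p$ and $(A,C)$ detectable. The variables $x_0,w_t,n_t$ are independent, zero-mean and Gaussian, with $\Sigma_{x_0}\succ0$, $\Sigma_w\succ0$ and $\Sigma_n\succeq0$. The model is *stable* if $A$ has spectral radius less than one. In that case the steady-state spectral density of $x$ is $S=(I-qA)^{-1}\Sigma_w(I-qA)^{-*}$.

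Let $\xi_t=\mathbb E\{x_t|z^t\}$ and $D^{\min}=\|x-\xi\|_P^2$.

**Definition 1** (Distortion rate functions). The distortion rate form of the indirect NRDF is

$$D_{\rm in}(R)=\inf\{\|x-y\|_P^2:\ \bar I(z;y)\le R\},$$

where $y$ is generated by a test channel $\{\mathbf P(dy_t|y^{t-1},z^t)\}_{t\ge0}$. The direct function $D_{\rm dir}(R)$ is the case $z=x$. The noncausal function $D_{\rm nc}(R)$ is the infimum of $\|x-y\|_P^2$ over all processes $y$ with $\bar I(x;y)\le R$.

Test channels need not be linear, Gaussian or time-invariant. By definition and data processing,

$$D_{\rm nc}(R)\le D_{\rm dir}(R)\le D_{\rm in}(R),\qquad D^{\min}\le D_{\rm in}(R).$$

**Definition 2** (Worst-case indirect distortion). For $s,d>0$, let $\mathcal D_p(s,d)$ be the supremum of $D_{\rm in}(R)$ over all stable $p$-dimensional models (1) and all $R\ge0$ such that $D^{\min}\le s$ and $D_{\rm dir}(R)\le d$. Throughout,

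$$\Delta=(\sqrt s+\sqrt d)^2,\qquad \Lambda=\log(p\Delta/d)\ \ge\ \log p .$$

## III. An Upper Bound on the Indirect Distortion

We use the Szegő formula [16] in the following form. Let $u,v$ be independent stationary Gaussian processes with bounded spectral densities, and let $S_v\succeq cI$ for some $c>0$. Then

$$\frac{2I(u^n;u^n+v^n)}{n+1}=\frac{\log\det(I+K_v^{-1}K_u)}{n+1}\longrightarrow\langle\log\det(I+S_v^{-1}S_u)\rangle. \tag{2}$$

This also holds when $u$ is the state of a stable model with any initial covariance, because $K_u$ then differs from its stationary value by a matrix of bounded trace norm.

**Lemma 1** (A consequence of the rate constraint). If $A$ is stable and $D_{\rm nc}(R)\le d$, then for every $\theta>0$,

$$\langle\log\det(I+S/\theta)\rangle\le 2R+d/\theta .$$

*Proof.* Take any $y$ with $\bar I(x;y)\le R$. Let $u=x+\sqrt\theta\,g$, where $g$ is standard white Gaussian noise independent of $(x,y)$. Then

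$$I(x^n;u^n)\le I(x^n;y^n)+I(x^n;u^n|y^n)\le I(x^n;y^n)+\frac1{2\theta}\sum_{t=0}^n\mathbb E\|x_t-y_t\|^2. \tag{3}$$

The second step uses the Gaussian entropy bound for $u^n-y^n$ and $\log(1+r)\le r$. Apply (2) and take the infimum over $y$. ∎

The next lemma is where the dimension enters.

**Lemma 2** (Filtering versus smoothing). Let $A$ be stable, let $\tau>0$, and put

$$\rho=S(S+\tau I)^{-1},\qquad \eta=\langle\operatorname{tr}\rho\rangle .$$

Let $H$ be the transfer function, and $P$ the error covariance, of the steady-state KF that estimates $x_t$ from the past and present of $x+\sqrt\tau\,g$. Then:

1. $\|H\|\le2$ on the unit circle, and $\langle\operatorname{tr}(I-H)S(I-H)^*\rangle\le\tau\eta$;
2. $\tau\langle\operatorname{tr}HH^*\rangle\le\operatorname{tr}P\le\pi(p+\tfrac12)\,\tau\eta$.

Here $\tau\eta$ is the error of the noncausal Wiener smoother.

*Proof.* See Appendix A. ∎

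**Theorem 1** (Upper bound for arbitrary sensors). Let $A$ be stable, let $s,d>0$, and suppose that $D_{\rm nc}(R)\le d$. Let $z$ be any observation process, not necessarily linear or Gaussian, that admits an estimate $\xi_t=\xi_t(z^t)$ with $\|x-\xi\|_P^2\le s$. Then, for all $0<M\le N$ with $N>e-1$,

$$D_{\rm in}(R)\le\big(\sqrt{Nd}+2\sqrt s\big)^2+\frac{\pi(p+\frac12)+4M}{\log(1+N)-1}\Big(\sqrt s+\sqrt{Nd/M}\Big)^2. \tag{4}$$

In particular, there is a universal sequence $\delta_p\to0$ such that, for all $p$ above a universal threshold,

$$D_{\rm in}(R)\le 8s+(\pi+\delta_p)\,\frac{p\Delta}{\Lambda}. \tag{5}$$

*Proof.* **Test channel.** As $\tau$ runs over $(0,\infty)$, the smoothing error $\tau\eta$ increases continuously from $0$ to $\langle\operatorname{tr}S\rangle$. If $\langle\operatorname{tr}S\rangle\le Nd$, then $y=0$ proves (4). Otherwise choose $\tau$ with $\tau\eta=Nd$, and set

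$$d'=\frac{Nd}M,\qquad \Delta'=(\sqrt s+\sqrt{d'})^2,\qquad \kappa=\frac{\Delta'}{\eta\,(\log(1+N)-1)} .$$

Let $v$ be a stationary Gaussian process, independent of $(x,z)$, with spectral density $\kappa(I+M\rho)$. Define

$$y=H(\xi+v),$$

where the filter $H$ of Lemma 2 starts from rest. This is an admissible test channel.

**Distortion.** With $\tilde x=x-\xi$ we have $x-y=(I-H)x+H\tilde x-Hv$, and the last term is independent of the others. Lemma 2 gives

$$\|(I-H)x\|_P^2\le Nd,\qquad \|H\tilde x\|_P\le2\sqrt s,\qquad \|Hv\|_P^2\le\kappa\eta\,\big(\pi(p+\tfrac12)+4M\big).$$

Hence $\|x-y\|_P^2$ is at most the right side of (4).

**Rate.** Put $\alpha=1+\sqrt{s/d'}$ and $\beta=1+\sqrt{d'/s}$. Then $\alpha d'+\beta s=\Delta'$. Also $1/\alpha+1/\beta=1$, so $K_\xi\preceq\alpha K_x+\beta K_{\tilde x}$. Data processing, the Gaussian entropy bound and $K_v\succeq\kappa I$ give

$$2I(z^n;y^n)\le\log\det(I+K_v^{-1}K_\xi)\le\log\det(I+\alpha K_v^{-1}K_x)+\frac\beta\kappa\operatorname{tr}K_{\tilde x}. \tag{6}$$

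Let $\lambda$ be an eigenvalue of $S$, and let $r=\lambda/(\lambda+\tau)$ be the corresponding eigenvalue of $\rho$. Since $N\ge M$,

$$(1+Nr)\Big(1+\frac{\alpha\lambda}{\kappa(1+Mr)}\Big)\le1+\frac\lambda\theta,\qquad\text{where }\ \frac1\theta=\frac N\tau+\frac{\alpha N}{\kappa M}.$$

By concavity, $\log(1+Nr)\ge r\log(1+N)$. Combining these facts with (2), (6) and Lemma 1, we obtain

$$\begin{aligned}2\bar I(z;y)&\le 2R+\frac d\theta-\eta\log(1+N)+\frac{\beta s}\kappa\\&=2R+\eta-\eta\log(1+N)+\frac{\Delta'}\kappa=2R .\end{aligned}$$

This proves (4).

For (5), take $M=p/\Lambda^2$ and $N=M\max\{1,\Delta/(d\Lambda)\}$. For large $p$ we have $N\ge e^\Lambda/\Lambda^3>e-1$, $Nd\le p\Delta/\Lambda^2$ and $\Delta'\le(1+\Lambda^{-1/2})^2\Delta$. The right side of (4) is therefore at most

$$8s+\frac{2p\Delta}{\Lambda^2}+\frac{\pi(p+\frac12)+4p/\Lambda^2}{\Lambda-3\log\Lambda-1}\,(1+\Lambda^{-1/2})^2\Delta .$$

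Since $\Lambda\ge\log p$, this gives (5). ∎

**Remark 1** (On Theorem 1). The two parts of the added noise play different roles. The white part masks the estimation error, and it passes through a filter whose power gain can be of order $p\eta$. The colored part has power gain of order $\eta$ only, so it can be made almost $p$ times stronger. The rate saved in this way produces the logarithm in (5).

## IV. Complete Characterization of the Worst Case

For the converse we strengthen the Shannon lower bound by adding to the source an innovation that the reproduction has not yet seen.

**Lemma 3** (An anticipative Shannon lower bound). Let $\nu$ be a two-sided scalar standard white Gaussian process. Let $X$ be a real, rational, causal and stable filter with $X(0)=0$. Let $y$ be a scalar process such that $\mathbb E\{y_t\nu_t\}=0$ for all $t$ and $\limsup_n I(\nu;y^n)/(n+1)\le R$. Then, for every $c>0$,

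$$\big\langle\log|1-X/c|^2\big\rangle\le2R+\log\big(1+\|X\nu-y\|_P^2/c^2\big).$$

*Proof.* Let $u=(X-c)\nu$. Then $\mathbb E(u_t-y_t)^2=c^2+\mathbb E((X\nu)_t-y_t)^2$. Moreover,

$$I(\nu;y^n)\ge I(u^n;y^n)\ge h(u^n)-h(u^n-y^n).$$

By the Kolmogorov-Szegő formula, $h(u^n)\ge\frac{n+1}2\langle\log(2\pi e|X-c|^2)\rangle$. Bound the last entropy by that of independent Gaussians with the same average power, and let $n\to\infty$. ∎

**Theorem 2** (Matching models with a scalar sensor). Let $s=s_p$ and $d=d_p$ be positive, with $|\log(s/d)|=o(p)$. For all large $p$ there are a stable $p$-dimensional model (1) with $m=1$ and a rate $R$ such that

$$D^{\min}\le s,\qquad D_{\rm dir}(R)\le d,\qquad D_{\rm in}(R)\ge(\pi-o(1))\,\frac{p\Delta}\Lambda .$$

*Proof.* See Appendix B. ∎

We can now answer the question of Section I.

**Theorem 3** (Worst-case indirect distortion). If $p\to\infty$ and $|\log(s/d)|=o(p)$, then

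$$\mathcal D_p(s,d)=(\pi+o(1))\,\frac{p\,(\sqrt s+\sqrt d)^2}{\log\big(p(1+\sqrt{s/d})^2\big)}. \tag{7}$$

Moreover, taking the supremum over all stable $p$-dimensional models and all rates,

$$\sup\frac{D_{\rm in}(R)}{D^{\min}+D_{\rm dir}(R)}=(2\pi+o(1))\,\frac p{\log p}. \tag{8}$$

*Proof.* The hypothesis of (7) gives $\Lambda=o(p)$, so the term $8s$ in (5) is negligible. Theorem 2 gives the reverse inequality.

For the upper bound in (8), use (5), which does not restrict $s/d$, together with $\Delta\le2(s+d)$ and $\Lambda\ge\log p$. For the lower bound, take $s=d$ in Theorem 2. ∎

**Corollary 1** (Distortion cost of causality). Over all stable $p$-dimensional sources and all rates,

$$\sup\frac{D_{\rm dir}(R)}{D_{\rm nc}(R)}=(\pi+o(1))\,\frac p{\log p}.$$

*Proof.* The upper bound is (5) with $z=x$ and $s\downarrow0$. The lower bound is proved at the end of Appendix B. ∎

**Remark 2** (On Theorem 3).

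1. An almost perfect sensor can still cause the full loss. Even for $s=p^{-100}d$, replacing the state by the observations can raise the distortion from $d$ to $(\pi+o(1))pd/\log p$.
2. The constant $\pi$ in Lemma 2 is asymptotically optimal. A smaller one would carry over to (5) and contradict Theorem 2.
3. Our statements concern information functions. The lower bound on $D_{\rm in}$ also applies to zero-delay codes, by [1, Lemma 1]. We do not claim that such codes attain the upper bounds.

A small increase in rate removes both the dependence on $p$ and the need for stability.

**Proposition 1** (Dimension-free bound with extra rate). Consider any model (1), stable or not. Let $R,\varepsilon>0$, $D^{\min}\le s$ and $D_{\rm nc}(R)\le d$. Then

$$D_{\rm in}((1+\varepsilon)R)\le s+(1+1/\varepsilon)\Delta .$$

*Proof.* By continuity of the bound, we may assume $D_{\rm nc}(R)<d$. Choose $y$ with $\bar I(x;y)\le R$ and $\|x-y\|_P^2\le d$, such that $(x,y)$ is independent of the sensor noise. Then $\bar I(\xi;y)\le R$ and $\|\xi-y\|_P^2\le\Delta$.

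Let $u=\xi+\sqrt\theta\,g$ with $\theta=\Delta/(2\varepsilon R)$. Inequality (3), with $\xi$ in place of $x$, gives $\bar I(z;u)=\bar I(\xi;u)\le(1+\varepsilon)R$. With $\Pi_t=\operatorname{cov}(\xi_t|u^{t-1})$, we have $2I(\xi^n;u^n)=\sum_t\log\det(I+\Pi_t/\theta)$ and

$$\operatorname{tr}\operatorname{cov}(\xi_t|u^t)=\theta\operatorname{tr}\Pi_t(\Pi_t+\theta I)^{-1}\le\theta\log\det(I+\Pi_t/\theta).$$

By orthogonality, the reproduction $\mathbb E\{\xi_t|u^t\}$ has distortion at most $s+2\theta(1+\varepsilon)R$. ∎

## V. Examples

**Example 1** (Scalar processes). Let $p=1$ and $A=a$, and write $s=D^{\min}$ and $d=D_{\rm dir}(R)$. The closed form of [1, Corollary 4] and [6] reads

$$D_{\rm in}(R)=s+\frac{\sigma_w^2+(a^2-1)s}{e^{2R}-a^2}=s+d+\frac{(a^2-1)\,sd}{\sigma_w^2}.$$

For stable scalar models the errors therefore at most add.

If $|a|>1$, we can let $\sigma_w^2\to0$ while adjusting $\sigma_n^2$ and $R$ to keep $s$ and $d$ fixed. Then $D_{\rm in}(R)\to\infty$, so stability cannot be dropped from Theorem 1. In the same limit,

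$$D_{\rm in}((1+\varepsilon)R)\to s+\frac{(a^2-1)s}{|a|^{2+2\varepsilon}-a^2},$$

which tends to $s+s/\varepsilon$ as $|a|\downarrow1$. The factor $1/\varepsilon$ in Proposition 1 is thus necessary.

The models of Theorem 2 operate at low rates. The next example shows that a loss of the same order occurs at high rates.

**Example 2** (An amplifying delay line). Fix $p\ge2$, put $s_1=s/(p-1)$, and let $a\to\infty$ in the model

$$x^{(1)}_{t+1}=w_t^{(1)},\qquad x_{t+1}^{(i+1)}=ax_t^{(i)}+w_t^{(i+1)},\qquad C=I,$$

$$\Sigma_w=\operatorname{diag}(a^2,a^{-2p},\dots,a^{-2p}),\qquad\Sigma_n=\operatorname{diag}(s_1,\dots,s_1,0).$$

Here $A$ is nilpotent, $D^{\min}\le s$ and $D^{\min}\to s$. Apart from the initial transient, the process splits into independent scalar chains $(x_t^{(1)},x_{t+1}^{(2)},\dots,x_{t+p-1}^{(p)})$. A direct test channel that describes only the first element of each chain achieves distortion $d$ at a rate with $e^{2R}\sim a^{2p}/d$.

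Along a chain, the filtered estimates form a scalar Gauss-Markov sequence with gain $a$. Its innovation variances are $b_1\sim a^2$ and $b_i\sim a^2s_1$ for $i\ge2$. By the scalar finite-horizon characterization [1, Theorem 1 and Appendix B], reproducing this sequence causally with errors $\delta_1,\dots,\delta_p$ takes at least

$$\frac12\log\frac{b_1}{\delta_p}+\frac12\sum_{i<p}\log\Big(a^2+\frac{b_{i+1}}{\delta_i}\Big)$$

nats. These bounds add over independent chains and are convex in the errors, so they also hold for the errors averaged over chains. At rate $R$, with $\delta=\sum_{i<p}\delta_i$, this forces

$$\delta_p\ge(1-o(1))\,d\prod_{i<p}(1+s_1/\delta_i)\ge(1-o(1))\,d\,(1+s/\delta)^{p-1}.$$

Consequently, for every $p\ge2$,

$$\mathcal D_p(s,d)\ge s+\inf_{\delta>0}\big\{\delta+d(1+s/\delta)^{p-1}\big\}.$$

For $p=2$ the right side is $s+d+2\sqrt{sd}$. For $s=d$ it grows like $sp/\log p$.

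## VI. Conclusions and Open Questions

Under causality, sensor noise and a rate constraint can amplify each other. For stable models the worst-case amplification of their sum is $(2\pi+o(1))p/\log p$, and (7) gives its dependence on both errors when their ratio is subexponential in $p$. We have not determined $\mathcal D_p$ exactly for fixed $p\ge2$. It would also be useful to identify classes of vector models for which the additive bound remains valid.

## Appendix A. Proof of Lemma 2

Let $\Pi$ be the steady-state prediction error covariance, and let $L=\Pi(\Pi+\tau I)^{-1}$, so that $0\prec L\prec I$. The KF equations [17] show that $(I-L)A$ is stable, that $P=\tau L$, and that

$$I-H=\big(I-q(I-L)A\big)^{-1}(I-L)(I-qA).$$

The residual $(I-H)(x+\sqrt\tau g)$ equals $I-L$ times the innovation. It is therefore white with covariance $\tau(I-L)$. Hence, on the unit circle,

$$V=\tau^{-1/2}(I-H)(S+\tau I)^{1/2}\quad\text{satisfies}\quad VV^*=I-L\preceq I. \tag{9}$$

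**(1)** By (9), $\|I-H\|\le1$ and $(I-H)S(I-H)^*=\tau V\rho V^*$. Both claims follow.

**(2)** The filtering error is the sum of the independent terms $(I-H)x$ and $-\sqrt\tau Hg$. This gives the first inequality. For the second, define

$$f(q)=\det(I-L)^{1/2}\,\frac{\det(I-qA)}{\det(I-q(I-L)A)},\qquad \iota=-\log f(0).$$

The function $f$ has no zeros or poles in the closed disc. By (9), $|f|^2=\det(I-\rho)$ on the circle. Since $0\preceq\rho\preceq I$, it follows that

$$|f|\le1,\qquad\langle1-|f|^2\rangle\le\eta. \tag{10}$$

*A bound on the phase.* Let $|\lambda|<1$. The quantity $q^{-1}(1-\lambda q)(1-\bar\lambda q)$ is positive at $\omega=0$. For $0<\omega<\pi$ its imaginary part is $-(1-|\lambda|^2)\sin\omega<0$. The continuous argument of $(1-\lambda q)(1-\bar\lambda q)$ therefore lies in $[\omega-\pi,\omega]$.

Since $A$ is real, $\det(I-qA)^2$ is a product of $p$ such pairs. Thus $\arg\det(I-qA)\in[p(\omega-\pi)/2,\,p\omega/2]$, and the same holds for $(I-L)A$. By conjugate symmetry and the maximum principle, $|\arg f|\le p\pi/2$ in the closed disc.

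*A harmonic minorant.* Put $p'=p+\frac12$ and write $-\log f=p'(\alpha+j\beta)$. Then $\alpha\ge0$, $|\beta|<\pi/2$, and

$$\cos\beta\ge\sin\frac\pi{4p'}\ge\frac1{2p'}.$$

Let $\operatorname{gd}(w)=\int_0^w\operatorname{sech}r\,dr$, which is analytic for $|\operatorname{Im}w|<\pi/2$. Its real part is

$$\operatorname{Re}\operatorname{gd}(\alpha+j\beta)=\arctan(\sinh\alpha/\cos\beta).$$

Fix $c=\cos\beta$ and let $\phi(\alpha)=\frac\pi2-\arctan(\sinh\alpha/c)$. For $\alpha\ge0$,

$$-\phi'(\alpha)=\sin\phi(\alpha)\,\frac{\cosh\alpha}{\sqrt{c^2+\sinh^2\alpha}}\le\frac{\phi(\alpha)}c .$$

Hence $\phi(\alpha)\ge\frac\pi2e^{-\alpha/c}\ge\frac\pi2e^{-2p'\alpha}$. In other words,

$$\operatorname{Re}\operatorname{gd}\big(-(\log f)/p'\big)\le\frac\pi2\,(1-|f|^2).$$

The left side is harmonic in the disc. The mean value property and (10) give $\operatorname{gd}(\iota/p')\le\pi\eta/2$.

Finally, $\det(I-L)=e^{-2\iota}$, so the arithmetic-geometric mean inequality yields

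$$\operatorname{tr}L\le p\,(1-e^{-2\iota/p})=\int_0^\iota2e^{-2r/p}dr\le\int_0^\iota2\operatorname{sech}(r/p')\,dr=2p'\operatorname{gd}(\iota/p')\le\pi p'\eta .$$

Since $P=\tau L$, the proof is complete. ∎

## Appendix B. Proof of Theorem 2 and Corollary 1

Put $\lambda=\sqrt{d/\Delta}$. Then $1-\lambda=\sqrt{s/\Delta}$ and $\Lambda=\log(p/\lambda^2)=o(p)$. Scaling the state multiplies all distortions by a common factor. It therefore suffices to find a model, a rate and a number $J>0$ such that

$$D^{\min}\le(1+o(1))(1-\lambda)^2J,\quad D_{\rm dir}(R)\le(1+o(1))\lambda^2J,\quad D_{\rm in}(R)\ge(\pi-o(1))\frac{pJ}\Lambda. \tag{11}$$

Throughout, $p$ is sufficiently large.

**Step 1: A narrowband spectrum.** Set

$$k=p-1,\qquad\mu=\frac{\lambda^2(1-\lambda)^2}{p^2},\qquad a=1-\mu^2,\qquad E=[-\pi\mu,\pi\mu].$$

By hypothesis, $\log(1/\mu)=o(p)$. With $T_k$ the Chebyshev polynomial, define

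$$\varrho(\omega)=\frac{|1-ae^{j\pi\mu}|}{|1-ae^{j\omega}|},\qquad S_0=\mu^4T_k(\varrho)^2,\qquad J=\langle\log(1+S_0)\rangle .$$

Off $E$ we have $\varrho\le1$, so $S_0\le\mu^4$.

On $E$, write $\omega=\pi\mu r$ with $0<|r|<1$. The identity $|1-ae^{j\omega}|^2=\mu^4+4a\sin^2(\omega/2)$ gives $1\le\varrho\le1/|r|$ and $\varrho\to1/|r|$. Hence $\frac1{2k}\log(1+S_0)$ tends to $\operatorname{arcosh}(1/|r|)$ and is dominated by $\log(4/|r|)$. Since $\int_0^1\operatorname{arcosh}(1/r)\,dr=\pi/2$, we obtain

$$J\sim\pi p\mu\to0,\qquad\langle\mathbf 1\{S_0<p\}\rangle_E=o(\mu). \tag{12}$$

By the choice of $\mu$, terms of order $p\mu^2$ are negligible compared with both $\lambda^2J$ and $(1-\lambda)^2J$.

Let $\mathcal R$ be the set of real polynomials of degree at most $k$ divided by $(1-aq)^k$. Since $T_k(\varrho)^2$ is a polynomial of degree $k$ in $\varrho^2$, the Fejér-Riesz theorem gives $Q,\Phi\in\mathcal R$ with

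$$|Q|^2=S_0,\qquad|\Phi|^2=1+S_0 .$$

We choose $\Phi$ without zeros in the closed disc and with $\Phi_0=\Phi(0)>0$. Then $|\Phi|\ge1$ in the disc, $\Phi_0=e^{J/2}$, and $\Phi_0-1=o(1-\lambda)$.

**Step 2: A signal with two representations.** Let $B(q)=(a-q)^k/(1-aq)^k$, which has modulus one on the circle. Define the row vector

$$Z(q)=\Big(B(q)\big(1-\lambda\Phi(1/q)\big),\ \sqrt{1-\lambda^2}\,Q(q)\Big).$$

Both entries belong to $\mathcal R$. On the circle,

$$ZZ^*=|1-\lambda\bar\Phi|^2+(1-\lambda^2)S_0=|\Phi-\lambda|^2 .$$

Let $\epsilon$ be two-sided standard white Gaussian noise in $\mathbb R^2$, and put

$$\zeta=Z\epsilon,\qquad\psi=(Z-Z(0))\epsilon .$$

The sensor will read $\zeta_{t-1}$, and the decoder will have to reproduce $\psi_t$.

Since $\Phi-\lambda$ has no zeros in the closed disc, we can also write $\zeta=(\Phi-\lambda)\nu$, where $\nu$ is the normalized innovation of $\zeta$. Because $\zeta_t=\psi_t+Z(0)\epsilon_t$,

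$$\hat\psi_t:=\mathbb E\{\psi_t|\zeta_{-\infty}^{t-1}\}=(X\nu)_t,\qquad X=\Phi-\Phi_0,$$

and $\|\psi-\hat\psi\|_P^2=(\Phi_0-\lambda)^2-\|Z(0)\|^2$.

Next, split $Z=(F,0)+G$ with $F=B(1-\lambda/\Phi)$. Both $F$ and $G$ are causal and stable. On the circle,

$$G=\big(-\lambda BS_0/\Phi,\ \sqrt{1-\lambda^2}\,Q\big),\qquad GG^*\le S_0 .$$

Subharmonicity of $\log\|G\|$ gives

$$\|G(0)\|^2\le\exp\langle\log S_0\rangle\le e^J\mu^{4(1-\mu)}\le2\mu^4 .$$

Also $F(0)=a^k(1-\lambda/\Phi_0)$ and $a^k=1-O(p\mu^2)$. Therefore

$$\|\psi-\hat\psi\|_P^2\le(\Phi_0-\lambda)^2(1-e^{-J})+O(p\mu^2)=(1+o(1))(1-\lambda)^2J. \tag{13}$$

Finally, let $\sigma=(G-G(0))\epsilon$. Its spectral density is at most $2S_0+4\mu^4$. Using $|B|=1$ and $|B/\Phi|\le1$ on the circle, we get

$$\|\psi-\sigma\|_P=\langle|F-F(0)|^2\rangle^{1/2}\le\sqrt{1-a^{2k}}+\lambda\sqrt{1-a^{2k}e^{-J}}=(1+o(1))\lambda\sqrt J. \tag{14}$$

**Step 3: Realization as a model (1).** The entries of $Z$ belong to $\mathcal R$, so the observer canonical form gives

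$$\chi_{t+1}=A_0\chi_t+B_0\epsilon_t,\qquad\psi_t=\chi_t^{(1)},\qquad\chi_t\in\mathbb R^k,$$

where every eigenvalue of $A_0$ equals $a$. The $p$-dimensional vector $(\chi_t,\zeta_{t-1})$ thus obeys a stable recursion driven by $\epsilon_t$.

Add independent white Gaussian noise of covariance $\gamma^2I_p$ to this recursion, and take the stationary solution. Let $z_t$ be its last coordinate plus independent Gaussian noise of variance $\gamma^2$. Multiply coordinates $2,\dots,p$ of the state by $\gamma$, and call the result $x_t$. This is a stable model (1) with $m=1$, $\Sigma_w\succ0$ and $\Sigma_{x_0}\succ0$.

For fixed $p$ and $\gamma\to0$, the vector $x_t$ tends to $(\psi_t,0,\dots,0)$ in mean square. Moreover, $z_t-\zeta_{t-1}$ is $\gamma$ times a fixed stationary process independent of $\epsilon$. We may therefore choose $\gamma$ so small that its effect on each distortion estimate below is negligible.

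Apply to $z$ the stable filter that produces $\hat\psi$ from the delayed $\zeta$, and estimate the other coordinates by zero. By (13), the first inequality in (11) holds.

**Step 4: A direct test channel.** Put $\theta=\lambda^2p/\Lambda$. Let $v$ be an independent stationary Gaussian process whose spectral density $S_v$ equals $\theta$ on $E$ and $\mu^2$ off $E$. Set

$$y_t=(\sigma_t+v_t,0,\dots,0).$$

The noises that drive the state from time $t$ onward are independent of $(x^t,y^t)$. Hence $y^t$ is conditionally independent of the future of $x$ given $x^t$, and the law of $(x,y)$ is that of an admissible direct test channel.

The variance of $v_t$ is at most $\theta\mu+\mu^2=o(\lambda^2J)$. By (14), the distortion is at most $(1+o(1))\lambda^2J$. By data processing and (2), the rate is at most $R$, where we define

$$2R=\big\langle\log\big(1+(2S_0+4\mu^4)/S_v\big)\big\rangle .$$

This proves the second inequality in (11).

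Off $E$ the integrand is at most $6\mu^2$. On $E$ we have $\theta+2S_0+4\mu^4\le4\max\{S_0,p\}$. Using (12) and $\log p\le\Lambda$, we find

$$2R\le J-\mu\log\theta+o(\mu\Lambda). \tag{15}$$

**Step 5: The indirect converse.** Take any indirect test channel with $\bar I(z;y)\le R$ and finite distortion. The observations $z^t$ depend only on $\nu_{-\infty}^{t-1}$ and on noises independent of $\nu$. Thus $y_t$ is independent of $\nu_t$. Also $I(\nu;y^n)\le I(z^n;y^n)$.

Put $D=\|\hat\psi-y^{(1)}\|_P^2$ and $c_0=\pi p/\Lambda$, so that $c_0\to\infty$. Lemma 3 gives

$$D/c_0^2\ge\big\langle\log|1-X/c|^2\big\rangle-2R\qquad\text{for all }c\ge c_0. \tag{16}$$

We average (16) over $c$ uniform on $[c_0,\,c_0(1+1/\Lambda)]$. Note that $|1-X/c|=|c+\Phi_0-\Phi|/c$, with $c\le2c_0$ and $\Phi_0\le c_0$.

*On $E$.* If $|\Phi|\ge6c_0$, then $|c+\Phi_0-\Phi|\ge|\Phi|/2$. If $|\Phi|<6c_0$, we use the fact that the mean of $\log|c-w|$ over an interval of length $\ell$ is at least $\log(\ell/2e)$ for every complex $w$. In both cases the mean of $\log|c+\Phi_0-\Phi|$ is at least $\log(|\Phi|/(12e\Lambda))$. The averaged contribution of $E$ is therefore at least

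$$\langle\log(1+S_0)\rangle_E-2\mu\log(24e\pi p)=J-2\mu\log p-O(\mu). \tag{17}$$

*Off $E$.* Here $|\Phi|^2\le1+\mu^4\le\Phi_0^2$, so $r=\Phi_0-\operatorname{Re}\Phi$ lies in $[0,2\Phi_0]$. Thus

$$\log|1-X/c|^2\ge2\log(1+r/c)\ge\frac{2r}{c+2\Phi_0}.$$

Off $E$ we also have $|\Phi-1/\bar\Phi|=S_0/|\Phi|\le\mu^4$. Since $\langle1/\Phi\rangle=1/\Phi_0$ and $|1/\Phi|\le1$,

$$\langle r\rangle_{E^c}\ge\Phi_0-1/\Phi_0-O(\mu)\ge J-O(\mu).$$

By (12), the contribution of $E^c$ is at least

$$(2-o(1))J/c_0=(2-o(1))\mu\Lambda. \tag{18}$$

Now combine (15)-(18). Since $\log(p^2/\theta)=\Lambda+\log\Lambda$, we obtain $D/c_0^2\ge(1-o(1))\mu\Lambda$. That is,

$$D\ge(1-o(1))\frac{\pi^2p^2\mu}\Lambda=(\pi-o(1))\frac{pJ}\Lambda. \tag{19}$$

By (13), $\|x-y\|_P\ge\sqrt D-O(\sqrt J)$. Since $p/\Lambda\to\infty$, the third inequality in (11) follows. This proves Theorem 2. ∎

**Lower bound in Corollary 1.** Take $\lambda=\frac12$, so that $\Lambda\sim\log p$. Repeat Step 3 with $(\Phi,\nu)$ in place of $(Z,\epsilon)$. This gives a stable $p$-dimensional source $x_t$ that is arbitrarily close to $(\hat\psi_t,0,\dots,0)$ in mean square.

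The history $x^t$ depends only on $\nu_{-\infty}^{t-1}$ and on independent noises. Hence (19) applies to every direct test channel of rate at most $R$, and

$$D_{\rm dir}(R)\ge(\pi-o(1))\,pJ/\log p .$$

The reproduction of Step 4 remains admissible for the noncausal problem, and its rate is still at most $R$. By (13) and (14), its distortion is at most $(1+o(1))J$. The ratio $D_{\rm dir}(R)/D_{\rm nc}(R)$ is therefore at least $(\pi-o(1))p/\log p$. ∎
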